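# OPTIMALITY AND RIGIDITY OF THE QUADRATIC HADAMARD MEMORY NEAR ONE QUARTER FAULTY NEURONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Loos proposed the quadratic Hadamard memory as a fault tolerant substitute for a winner-take-all circuit, and suggested that random labels might serve in place of Hadamard vectors. We compare his memory with all networks of $N$ threshold neurons whose activations have degree at most two. The weights and the bipolar stored states are arbitrary. A state is called $f$-tolerant if one synchronous update corrects every pattern of at most $f$ errors. The Hadamard memory has this property for all $f<N/4$, and no fixed fraction above $1/4$ is compatible with an unbounded number of states.

We show that near this limit the Hadamard structure is forced. There is an absolute constant $\epsilon_1>0$ such that, if $N$ is a large power of 2 and $(1/4-\epsilon_1)N\le f<N/4$, the largest possible number of $f$-tolerant states is exactly $N$. A network that attains this number has, on all but a small fraction of its neurons, exactly the states and approximately the activations of the Hadamard memory, up to signs, scaling and numbering. For $N=j2^\nu$, with $j$ odd and fixed, $\nu$ large, and $f/N$ just below $1/4$, the capacity is exactly $2^\nu$. These results follow from a structure theorem for networks with sufficiently many states and $f/N$ sufficiently near $1/4$: every neuron either singles out a few states, or carries a column of a Sylvester-type Hadamard matrix. For any fixed positive $f/N$ the capacity is at most polynomial in $N$.

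The sections and theorems are listed here in short form. Theorems 2 to 7 assume $f\ge(1/4-\epsilon)N$, with $\epsilon$ small, $N\ge\epsilon^{-3}$, and at least $4\epsilon^{-2}$ stored states.

- INTRODUCTION
- TOLERANT STATES
- THE HADAMARD MEMORY
  - Theorem 1: The Hadamard states are $f$-tolerant for $f<N/4$.
- LOCAL AND DISTRIBUTED NEURONS
- TIES
- THE ACTIVATION OF A DISTRIBUTED NEURON
  - Theorem 2: Each stored state is an approximate symmetry of such an activation.
- PRODUCTS OF STORED STATES
  - Theorem 3: On the distributed neurons there are not many more than $N$ short products.
- THE HADAMARD GROUP
  - Theorem 4: With enough states, the distributed neurons carry Hadamard columns.
- EXACT CAPACITY AND UNIQUENESS
  - Theorem 5: If $f<N/4$ and $\epsilon$ is small in terms of the odd part of $N$, the capacity is the largest power of 2 dividing $N$.
  - Theorem 6: If $N$ is a power of 2, a network with $N$ states is close to the Hadamard memory.
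- RANDOM LABELS
  - Theorem 7: For fixed $\epsilon$, only $N^{O(\sqrt\epsilon)}$ random states can be stored, with high probability.
- SMALLER FAULT FRACTIONS
  - Theorem 8: For fixed positive $f/N$ the capacity is at most polynomial.
- CONCLUSION

## INTRODUCTION

An associative memory should hold many states, survive the failure of many neurons, and be cheap to wire. The Hopfield memory [3] spreads each state over all neurons, but its capacity is small [5]. A winner-take-all layer, as in ART [4], holds one state per neuron, but loses a state with every neuron that fails. Loos [1,2] sought the advantages of both. His quadratic Hadamard memory stores $N$ Hadamard vectors in $N$ neurons, and these vectors serve as labels for arbitrary patterns. Because the labels form a group, only about $N^2/2$ product terms are needed.

In [1], perfect recall is proved for a small coupling constant and large gain. Fault tolerance motivates the design, but is not quantified there. The report closes by suggesting that random labels, or a randomly chosen multiplication table, might replace the Hadamard group. This leaves two questions. Can another quadratic network hold more states with the same fault tolerance? Is the group necessary?

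The usual capacity results do not decide these questions. Quadratic networks can store on the order of $N^2/\log N$ random patterns [6,7], but without a guarantee that linearly many arbitrary errors are corrected in one step. Networks with exponentially many robust states are known [8,9], for random errors or for correction over many updates.

The closest earlier work concerns codes that can be corrected with two queries [10]. The correction rule of the Hadamard memory is the one used by Blum, Luby and Rubinfeld [11]. Polynomial bounds on the number of codewords are known for linear codes [12,13], for correctors with a fixed advantage over guessing [14], and for correctors that never err on an uncorrupted word [15]. A quadratic neuron is more general than these correctors, since it reads all its inputs and its margin may be arbitrarily small. We know of no earlier exact bound or classification for such neurons, or for nonlinear codes with arbitrary two-query correctors.

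We answer both questions for large $N$ and fault fractions near $1/4$. The main results are Theorems 4, 5 and 6. The proof starts from the observation that an activation must nearly vanish on signals halfway between two stored states on which the neuron takes opposite values. This makes every stored state an approximate symmetry of the activation. Symmetries can be multiplied, so products of stored states are approximate common eigenvectors of the connection matrices. There is room for only about $N$ such vectors, and therefore the products close up into a group.

Two tools are borrowed. Grothendieck's inequality was used to turn bounded quadratic polynomials into bounded operators by Aaronson et al. [16]. Our dimension count, Lemma A1, is a form of the square root measurement argument for quantum random access codes; see Lin and de Wolf [17]. The proof of Theorem 8 follows the plan of Kerenidis and de Wolf [14], after a step that supplies a margin.

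The notation is as follows. We write $I_N=\{-1,1\}^N$ and $J_N=[-1,1]^N$. Products of vectors are componentwise, and $\mathbf 1$ has all components $1$. We put
$$\langle x,z\rangle=\frac1N\sum_bx_bz_b,\qquad \bar x=\langle x,\mathbf 1\rangle,\qquad |x|_1=\frac1N\sum_b|x_b|. \tag{1}$$
For a symmetric matrix $W$ and $s\in I_N$,
$$W(x,z)=\langle x,Wz\rangle,\qquad \|W\|=\max_{x,z\in J_N}|W(x,z)|,\qquad W^s(x,z)=W(sx,sz). \tag{2}$$
Note that $\|W^s\|=\|W\|$, and that $|Wz|_1\le\|W\|$ for $z\in J_N$. Expectation is written $E$. All constants implied by $O(\cdot)$ are absolute.

## TOLERANT STATES

A *quadratic network* assigns to each neuron $a$ an activation $p_a$ of the form
$$p(y)=W(y,y)+\langle w,y\rangle+r. \tag{3}$$
The coefficients are real, and may be chosen independently for different neurons. Since $y_b^2=1$ for bipolar signals, we take $W$ symmetric with zero diagonal. Hidden neurons, if any, are counted among the $N$.

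For an integer $f\ge0$, a state $q\in I_N$ is *$f$-tolerant* if
$$q_ap_a(y)>0\quad\text{for all }a\text{ and all }y\in I_N\text{ within Hamming distance }f\text{ of }q. \tag{4}$$
For a network without self-connections, (4) says precisely that no healthy neuron is disturbed when any $f$ neurons emit arbitrary signals. The capacity $M(N,f)$ is the largest number of $f$-tolerant states of any quadratic network with $N$ neurons. Throughout, $C$ is a set of $M$ such states of one network.

Given $y\in J_N$, let $Y\in I_N$ have independent components with mean $y$. Then $p(y)=E\,p(Y)$, so the maximum of $|p|$ on $J_N$ is attained on $I_N$. We call $p$ *normalized* if this maximum is $1$. Separating the even and odd parts of a normalized $p$, and polarizing the even part, gives
$$\|W\|\le2,\qquad |w|_1\le1,\qquad |p(y)-p(y')|\le5\max_b|y_b-y'_b|\quad (y,y'\in J_N). \tag{5}$$

**Lemma 1:** Let $p_a$ be normalized, $f\ge\rho N$, $q\in C$ and $\sigma>0$. If $y\in J_N$ and $\langle y,q\rangle\ge1-2\rho+\sigma$, then $q_ap_a(y)\ge-1/(\sigma^2N)$.

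*Proof:* The variance of $\langle Y,q\rangle$ is at most $1/N$. By Chebyshev's inequality, $Y$ lies within distance $\rho N$ of $q$, except with probability at most $1/(\sigma^2N)$. Now use (4) and $|p_a|\le1$. ∎

By (4), the balls of radius $f$ about different states of $C$ are disjoint. Hence the states differ in more than $2f$ places:
$$\langle q,q'\rangle<1-4f/N\qquad(q\ne q'). \tag{6}$$
If $f\ge(1/4+\delta)N$ with $\delta>0$, expanding the square of the sum of all states gives Plotkin's bound $M\le1+1/(4\delta)$. Thus $1/4$ is the limiting fault fraction.

## THE HADAMARD MEMORY

Let $N=j2^n$. Give each neuron $b$ an *address* $\phi(b)\in\mathbb F_2^n$, with every address used $j$ times. The stored states are
$$h_{\alpha b}=(-1)^{\alpha\cdot\phi(b)},\qquad\alpha\in\mathbb F_2^n, \tag{7}$$
and the activations on $I_N$ are
$$p_a(y)=\frac1{jN}\sum_{\phi(b)+\phi(b')=\phi(a)}y_by_{b'}. \tag{8}$$
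For $j=1$ this is the memory of [1] with unsubtracted connection tensor and zero thresholds, up to scale and numbering.

The sum in (8) runs over $jN$ ordered pairs. At $y=h_\alpha$ every term equals $h_{\alpha a}$, and one error affects at most $2j$ terms. With at most $f$ errors, therefore, $h_{\alpha a}p_a(y)\ge1-4f/N$. Hence we have the familiar

**Theorem 1:** If $2^n$ divides $N$ and $f<N/4$, the $2^n$ states (7) are $f$-tolerant for the network (8).

## LOCAL AND DISTRIBUTED NEURONS

From here through Theorem 7 we work under the conditions
$$0<\epsilon\le\epsilon_0,\qquad N\ge\epsilon^{-3},\qquad f\ge(1/4-\epsilon)N,\qquad M\ge4\epsilon^{-2}, \tag{9}$$
where $\epsilon_0$ is a sufficiently small absolute constant. We write $\kappa=\sqrt\epsilon$.

Choose $q^0\in C$. Replace each state $q$ by $q^0q$, and each $p_a(y)$ by $q^0_ap_a(q^0y)$. These *sign changes* preserve (4), so we may assume that $\mathbf 1\in C$.

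Call a neuron *distributed* if it takes each of the values $+1$ and $-1$ in at least $\epsilon^{-2}$ stored states. Otherwise call it *local*. The set of distributed neurons is $G$.

Local neurons are of the kind found in a winner-take-all layer, and they can occur. For instance, one may append to (8) a neuron with activation $\langle y,h_\alpha\rangle-1/2$, computed from the original neurons. It is positive only in state $\alpha$, and the tolerance $f$ is unchanged.

**Lemma 2:** Let $q$ be uniform in a subset of $C$ with at least $\epsilon^{-2}$ members. Then
$$E|\langle x,q\rangle|\le4\kappa\quad\text{for all }x\in J_N,\qquad |Eq|_1\le4\kappa. \tag{10}$$
Moreover, at most $20\epsilon N$ neurons are local.

*Proof:* By (6), distinct states have scalar product below $4\epsilon$. We argue as for the Johnson bound. If $k$ states have $\langle x,q\rangle\ge3\kappa$, the Cauchy–Schwarz inequality applied to their sum gives $9\epsilon k^2\le k+4\epsilon k^2$. So $k\le1/(5\epsilon)$, and the same holds for $-x$. Hence $E|\langle x,q\rangle|\le3\kappa+2\epsilon/5\le4\kappa$. Taking for $x$ the sign vector of $Eq$ gives the second bound.

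The mean $\mu$ of all stored states has $\langle\mu,\mu\rangle\le4\epsilon+1/M\le5\epsilon$. At a local neuron $|\mu_a|\ge1/2$, by (9). The last claim follows. ∎

## TIES

Fix a distributed neuron $a$. Normalize $p=p_a$ and write it as in (3). Let $C_+$ and $C_-$ be the sets of stored states with $q_a=1$ and $q_a=-1$. The letter $c$ denotes a member of $C_+$, and $d$ a member of $C_-$. When they are random, they are independent and uniform, and (10) applies to each.

**Lemma 3:** For all $q\in C$ and $y\in J_N$,
$$q_ap(y)\ge-O\big(\epsilon+|\langle y,q\rangle-\tfrac12|\big). \tag{11}$$

*Proof:* Put $\delta=|\langle y,q\rangle-1/2|$ and $s=2\delta+6\epsilon$. If $s\ge1$, the claim follows from $|p|\le1$. Otherwise let $y'=(1-s)y+sq$. Then
$$1-\langle y',q\rangle\le(1-s)(\tfrac12+\delta)\le\tfrac12-3\epsilon.$$
Lemma 1, with $\rho=1/4-\epsilon$ and $\sigma=\epsilon$, gives $q_ap(y')\ge-\epsilon$. By (5), $|p(y)-p(y')|\le10s$. ∎

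For a pair $c,d$, put
$$m=(c+d)/2,\qquad e=(c-d)/2,\qquad\text{so that}\quad e^2=(\mathbf 1-cd)/2. \tag{12}$$
The vectors $m$ and $e$ have disjoint supports. For $u\in J_N$, the signal $m+ue$ lies in $J_N$. Its scalar products with $c$ and $d$ are $\frac12+\frac12\langle c,d\rangle\pm\langle u,e^2\rangle$. The departure from a tie is measured by
$$\Delta(u)=\epsilon+|\langle c,d\rangle|+|\langle u,e^2\rangle|. \tag{13}$$
Applying (11) to both $c$ and $d$ gives, for all $y,u\in J_N$,
$$|p(y)|=O\big(\Delta(u)+|y-m-ue|_1\big). \tag{14}$$

The alternating sum of $p$ over the four points $m+(\pm u\pm u')e/2$ is $2W(ue,u'e)$. The difference of $p$ at the two points $m\pm ue$ is $4W(m,ue)+2\langle w,ue\rangle$. So, for $u,u'\in J_N$,
$$W(ue,u'e)=O(\Delta(u)+\Delta(u')), \tag{15}$$
$$2W(m,ue)+\langle w,ue\rangle=O(\Delta(u)). \tag{16}$$
For fixed $u,z\in J_N$, (10) gives
$$E\Delta(u)=O(\kappa+|\bar u|),\qquad E\Delta(ze)=O(\kappa). \tag{17}$$
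The first estimate also holds if one of $c,d$ is fixed and only the other is random. This is because $2\langle u,e^2\rangle=\bar u-\langle uc,d\rangle$.

We next show that no small set of neurons has much influence on $p$.

**Lemma 4:** For all $x,z\in J_N$,
$$|W(x,z)|+|\langle w,x\rangle|=O(\kappa+|x|_1). \tag{18}$$

*Proof:* The set $S_0=\{b:|Ed_b|>1/2\}$ has at most $8\kappa N$ members, by (10). First let $x$ be supported on a set $S\supseteq S_0$ of size $\sigma N$. Let $t$ be the indicator vector of the complement of $S$.

The four points $\pm x+t(m\pm ze^2)$ lie in $J_N$. Each is within $2\sigma$, in $|\cdot|_1$, of $m+ue$ with $u=\pm ze$. The alternating sum of $p$ over these points is $8W(x,tze^2)$. By (14) and (17),
$$W(x,tz\,Ee^2)=O(\kappa+\sigma).$$
Outside $S$ we have $Ee^2=(\mathbf 1-Ec\,Ed)/2\ge1/4$. Replacing $z$ there by $z/(4Ee^2)$ gives $W(x,tz)=O(\kappa+\sigma)$.

For $x'=(\mathbf 1-t)z$, the four points $tm+(\pm x\pm x')/2$ give $W(x,x')=O(\kappa+\sigma)$ in the same way. Hence $W(x,z)=O(\kappa+\sigma)$. Finally,
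$$p(tm+x)-p(tm-x)=4W(x,tm)+2\langle w,x\rangle$$
gives $\langle w,x\rangle=O(\kappa+\sigma)$.

A general $x\in J_N$ is the mean of a random vector with components $0,\pm1$ whose support has expected size $N|x|_1$. Take for $S$ the union of this support with $S_0$, and average. ∎

## THE ACTIVATION OF A DISTRIBUTED NEURON

We keep the neuron $a$ fixed, and put
$$B=E\,W^c,\qquad Z_q=q_aW^q-B\quad(q\in C). \tag{19}$$
The aim is to show that every $Z_q$ is small. We have
$$4W(ue,u'e)=W^c(u,u')+W^d(u,u')-W(uc,u'd)-W(ud,u'c). \tag{20}$$
Averaging over either one of $c,d$ makes the last two terms $O(\kappa)$, by (10) and (18). Therefore (15) and (17) show that, for every $c$ and every $d$, both
$$(W^c+E\,W^d)(u,u')\qquad\text{and}\qquad(B+W^d)(u,u')$$
are $O(\kappa+|\bar u|+|\bar u'|)$. Averaging the second over $d$ allows us to replace $E\,W^d$ by $-B$ in the first. So for every $q\in C$ and all $u,u'\in J_N$,
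$$Z_q(u,u')=O(\kappa+|\bar u|+|\bar u'|). \tag{21}$$

The terms $\bar u$ and $\bar u'$ can be removed. For $x,z\in J_N$,
$$W(x,z)=W^d(xd,zd)=-B(xd,zd)-Z_d(xd,zd).$$
By (21) and (10), the last term has mean $O(\kappa)$. Thus
$$W(x,z)=-E\,W(xcd,zcd)+O(\kappa). \tag{22}$$
Substituting $qx,qz$ for $x,z$ shows that (22) holds with $W^q$ in place of $W$. By linearity it holds for $B$ and for $Z_q$. But $E\,Z_q(xcd,zcd)=O(\kappa)$, again by (21) and (10). It follows that
$$\|Z_q\|=O(\kappa)\qquad\text{for every }q\in C. \tag{23}$$

Next we find the row sums of $B$. We have
$$4W(m,ue)=W^c(\mathbf 1,u)-W^d(\mathbf 1,u)-W(c,ud)+W(d,uc).$$
By (18) and (23), the mean of this is $2B(\mathbf 1,u)+O(\kappa)$. The mean of $\langle w,ue\rangle$ is $O(\kappa)$, by (18). So (16) and (17) give $B(\mathbf 1,u)=O(\kappa)$ whenever $\bar u=0$. For general $u\in J_N$, apply this to $(u-\bar u\mathbf 1)/2$. The result is
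$$|B\mathbf 1-\lambda\mathbf 1|_1=O(\kappa),\qquad\text{where }\lambda=B(\mathbf 1,\mathbf 1). \tag{24}$$
By (23) we also have $W(q,q)=q_a\lambda+O(\kappa)$ for all $q\in C$.

The linear and constant terms of $p$ are small. To see this, take $u=ze$ in (16). Each of the four terms in
$$4W(m,ze^2)=W(c+d,\ z-zcd)$$
has mean $O(\kappa)$, by (10) and (18). Hence $\langle w,z\,Ee^2\rangle=O(\kappa)$. Since $2Ee^2=\mathbf 1-Ec\,Ed$, another use of (18) gives $\langle w,z\rangle=O(\kappa)$. Furthermore, $E\,p(m)=O(\kappa)$ by (14), while expansion gives $E\,p(m)=(\lambda-\lambda)/4+r+O(\kappa)$. Thus
$$|w|_1+|r|=O(\kappa). \tag{25}$$

It remains to bound $\lambda$ from below. For $x\in J_N$ and $q\in C$,
$$p\big((x+q)/2\big)=p(x/2)+q_a\lambda/4+W(x,q)/2+O(\kappa).$$
Apply (11) at this point, and average over $q$, first in $C_+$ and then in $C_-$. By (10) and (18), the two results combine to
$$|p(x/2)|\le\lambda/4+O(\kappa).$$
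Every quadratic satisfies $p(x)=3p(x/2)-3p(0)+p(-x/2)$. As $p$ is normalized, $1\le7\lambda/4+O(\kappa)$. So $\lambda\ge1/2$ if $\epsilon_0$ is small.

We now divide $p$ by $\lambda$ and put $V_a=W/\lambda$. Since $\mathbf 1\in C$, (23) gives $\|W-B\|=O(\kappa)$. Hence we have

**Theorem 2:** Assume (9) and $\mathbf 1\in C$. The activation of each distributed neuron $a$ can be scaled by a positive factor so that its quadratic part $V_a$ satisfies
$$\|V_a\|\le4,\qquad p_a(y)=V_a(y,y)+O(\kappa)\quad(y\in J_N), \tag{26}$$
$$|V_a(x,z)|=O(\kappa+|x|_1)\quad(x,z\in J_N), \tag{27}$$
$$|V_a\mathbf 1-\mathbf 1|_1=O(\kappa), \tag{28}$$
$$\|q_aV_a^q-V_a\|=O(\kappa)\quad(q\in C). \tag{29}$$

This already bounds the wiring. By (28), all but $O(\kappa N)$ rows of $V_a$ are nonzero. So the network has at least $(1/2-O(\kappa))N^2$ product terms. The Hadamard memory with $j=1$ has $N(N-1)/2$.

## PRODUCTS OF STORED STATES

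Let $C^k$ be the set of products of $k$ stored states, with repetition allowed. These sets increase with $k$, since $\mathbf 1\in C$.

The maps $V\mapsto x_aV^x$, for $x\in I_N$, preserve the norm and compose as the vectors $x$ multiply. So (29) extends to products by the triangle inequality. The vector $(x_aV_a^x)\mathbf 1$ equals $x_a\,x\,(V_ax)$. With (28) we obtain, for $x\in C^k$ and $a\in G$,
$$\|x_aV_a^x-V_a\|=O(k\kappa),\qquad |V_ax-x_ax|_1=O(k\kappa). \tag{30}$$

Suppose that $x,x'\in C^k$ differ at some $a\in G$. The symmetry of $V_a$ and (30) give
$$(x_a-x'_a)\langle x,x'\rangle=O(k\kappa).$$
So $x$ and $x'$ differ at $(1/2-O(k\kappa))N$ neurons. At most $20\epsilon N$ of these are local. Hence, for a small absolute constant $\zeta_0$, we have

**Lemma 5:** If $k\kappa\le\zeta_0$, two members of $C^k$ either agree on all of $G$, or differ on at least $N/4$ neurons of $G$.

This gap is what will turn the approximate relations into exact ones. We now count the products, decreasing $\zeta_0$ as needed. We take $\epsilon_0\le\zeta_0^2$, so that $k=1$ is allowed.

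**Theorem 3:** Assume (9), $\mathbf 1\in C$, and $\zeta=k\kappa\le\zeta_0$. Let the members of a nonempty set $X\subseteq C^k$ have distinct restrictions to $G$, and let
$$K_{xx'}=\frac1N\sum_{b\in G}x_bx'_b\qquad(x,x'\in X). \tag{31}$$
Then
$$\operatorname{tr}K^{1/2}\ge(1-O(\zeta^{1/3}))|X|,\qquad |X|\le(1+O(\zeta^{1/3}))N\le2N. \tag{32}$$

*Proof:* Fix $a\in G$ and write $V=V_a$. The errors in (30) are small in the mean, and we need them small in the mean square over $X$. We achieve this by averaging $V$.

Let $T=\lceil\zeta^{-2/3}\rceil$, and let $x^1,\dots,x^T$ be independent and uniform in $X$. Put
$$s=x^2\cdots x^T,\qquad \tau=x^1s,\qquad U=E[s_aV^s],\qquad F=\tau_a\,\tau\,(V\tau).$$
The matrix $U$ is symmetric, and
$$E[F\mid x^1=x]=x_a\,x\,(Ux). \tag{33}$$
Since $\tau\in C^{Tk}$, (30) gives $|EF-\mathbf 1|_1=O(T\zeta)$.

Each component $F_b$ is a symmetric function of $x^1,\dots,x^T$. The $T$ variables $E[F_b\mid x^i]-EF_b$ are projections of $F_b$ on mutually orthogonal subspaces of $L^2$, and they have equal norms. So each has second moment at most $EF_b^2/T$. Define
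$$g_x=Ux-x_ax,\qquad \gamma_b=\Big(\frac1{|X|}\sum_{x\in X}g_{x,b}^2\Big)^{1/2}.$$
By (33), $|g_{x,b}|=|E[F_b\mid x^1=x]-1|$. Therefore
$$\gamma_b\le(EF_b^2/T)^{1/2}+|EF_b-1|.$$

Now $F_b^2=(V\tau)_b^2$. Apply Grothendieck's inequality (A1) in $L^2$, with $\xi'_b=\tau_b$ and with $\xi_b$ equal to $(V\tau)_b$ divided by its norm, or zero if that norm vanishes. This gives $\frac1N\sum_b(EF_b^2)^{1/2}\le2\|V\|\le8$. Hence
$$\frac1N\sum_b\gamma_b\le8T^{-1/2}+O(T\zeta)=O(\zeta^{1/3}). \tag{34}$$

Let $K^0$ be the matrix with entries $\langle x,x'\rangle$, and let $D_a$ be the diagonal matrix with entries $x_a$, both indexed by $X$. As $U$ is symmetric,
$$(D_aK^0-K^0D_a)_{xx'}=\langle x,g_{x'}\rangle-\langle g_x,x'\rangle. \tag{35}$$
Each of the two matrices on the right is an average over $b$ of matrices of rank at most one, with trace norms $|X|\gamma_b$. Also, $K^0-K$ is positive semidefinite with trace at most $20\epsilon|X|$. With (34), it follows that
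$$\|D_aK-KD_a\|_{\rm tr}=O(\zeta^{1/3})|X|.$$

This holds for every $a\in G$. By Lemma 5 we may apply Lemma A1 of Appendix A, with $\beta=1/4$. Since $\operatorname{tr}K\ge(1-20\epsilon)|X|$ and $K$ has rank at most $N$, we obtain (32). ∎

By (6), the stored states themselves have distinct restrictions to $G$. Taking $k=1$ gives, under (9) alone,
$$M\le(1+O(\epsilon^{1/6}))N. \tag{36}$$

## THE HADAMARD GROUP

We are now prepared for the structure theorem.

**Theorem 4:** There is an absolute constant $A$ with the following property. Assume (9). Let $\ell\ge1$ be an integer such that
$$M\ge2^{-\ell}N\qquad\text{and}\qquad\eta=A(\ell\sqrt\epsilon)^{1/6}\le1. \tag{37}$$
Then at most $20\epsilon N$ neurons are local. After sign changes, there are an integer $n$, addresses $\phi(b)\in\mathbb F_2^n$ for the distributed neurons, and distinct labels $\alpha(q)\in\mathbb F_2^n$ for the stored states, such that:

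(a) For every stored state $q$ and every distributed neuron $b$,
$$q_b=(-1)^{\alpha(q)\cdot\phi(b)}. \tag{38}$$

(b) The numbers $N_v$ of distributed neurons with address $v$ satisfy
$$\sum_{v\in\mathbb F_2^n}|N_v-N/2^n|\le\eta N. \tag{39}$$

(c) Let $a$ be distributed, and scale $p_a$ as in Theorem 2. Delete all terms of $p_a$ except the products $y_by_{b'}$ with $b,b'\in G$ and $\phi(b)+\phi(b')=\phi(a)$. This changes $p_a$ by at most $\eta$ on $J_N$.

*Proof:* The bound on local neurons is in Lemma 2. Let $\Gamma$ be the set of restrictions of the stored states to $G$. It has $M$ members and contains the identity. Let $H$ be the group that it generates. The *length* of an element of $H$ is the least number of members of $\Gamma$ whose product it is.

Put $L=3(\ell+2)$. If $A$ is large, (37) gives $(L+1)\kappa\le\zeta_0$. Theorem 3 then gives $|\Gamma^{L+1}|\le2N$.

Suppose that some element has length at least $L$. Take $L$ factors from a shortest expression for it. Since $H$ is commutative, the product of any $i$ of these factors has length exactly $i$. Divide the factors into $\ell+2$ triples. For each set $Q$ of triples, let $h_Q$ be the product of their factors.

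Every element of $H$ is its own inverse. So for $Q\ne Q'$, the element $h_Qh_{Q'}$ is the product over the symmetric difference of $Q$ and $Q'$, and has length at least 3. It follows that the sets $h_Q\Gamma$ are disjoint. They lie in $\Gamma^{L+1}$, and together they have $2^{\ell+2}M\ge4N$ members. This is a contradiction. Hence
$$H=\Gamma^L. \tag{40}$$

Identify $H$ with $\mathbb F_2^n$. For $b\in G$, the map $h\mapsto h_b$ is a character of $H$. It therefore has the form $\alpha\mapsto(-1)^{\alpha\cdot\phi(b)}$. This proves (a).

By (40), we can choose $X\subseteq C^L$ containing one extension of each member of $H$. The characters are eigenvectors of the matrix (31), with eigenvalues $2^nN_v/N$. So (32) reads
$$\sum_v(N_v/N)^{1/2}\,2^{-n/2}\ge1-O((\ell\kappa)^{1/3}).$$
Since $\sum_vN_v\le N$, this gives
$$\sum_v\big((N_v/N)^{1/2}-2^{-n/2}\big)^2=O((\ell\kappa)^{1/3}).$$
The Cauchy–Schwarz inequality now gives (b).

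For (c), let $V_G$ be $V_a$ with the entries outside $G\times G$ set to zero. By (27), $\|V_a-V_G\|=O(\kappa)$. Such a restriction does not increase the norm (2). So (30) and (40) give
$$\|h_aV_G^h-V_G\|=O(\ell\kappa)\qquad\text{for all }h\in H.$$
The average $\hat V_a$ of $h_aV_G^h$ over $H$ retains exactly the entries with $\phi(a)+\phi(b)+\phi(b')=0$. Hence
$$\|V_a-\hat V_a\|=O(\ell\kappa). \tag{41}$$
Together with (26), this proves (c). ∎

Equation (38) has no error term, and it holds for every distributed neuron.

Condition (37) is mild when $\epsilon$ is small. For example, take $\epsilon=(\log_2N)^{-3}$ and $\ell=\lceil\log_2N\rceil$. For large $N$ the theorem then covers every network that has at least $4(\log_2N)^6$ states tolerant to $(1/4-\epsilon)N$ faults, and $\eta$ tends to zero.

## EXACT CAPACITY AND UNIQUENESS

Write $N=j2^\nu$ with $j$ odd. If $n>\nu$, the number $N/2^n$ is at distance at least $2^{\nu-n}$ from every integer. The left side of (39) is then at least $2^\nu=N/j$. So, in Theorem 4,
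$$\eta<1/j\quad\Longrightarrow\quad M\le2^n\le2^\nu. \tag{42}$$

Fix an absolute constant $\epsilon_1\le\min(\epsilon_0,1/4)$ with $A\epsilon_1^{1/12}<1$.

**Theorem 5:** Let $N=j2^\nu$ with $j$ odd, and put $\epsilon=\epsilon_1j^{-14}$. If $N\ge\epsilon^{-3}$ and $(1/4-\epsilon)N\le f<N/4$, then
$$M(N,f)=2^\nu. \tag{43}$$

*Proof:* Theorem 1 gives the lower bound. Suppose that $M>2^\nu=N/j$. Then $M\ge\epsilon^{-3}/j\ge4\epsilon^{-2}$, so (9) holds. Also (37) holds with $\ell=j$ and $\eta=A\epsilon_1^{1/12}/j<1/j$. This contradicts (42). ∎

**Theorem 6:** Let $N=2^\nu$ and $M=N$, and assume (9) with $\epsilon\le\epsilon_1$. After sign changes and a numbering of the neurons by $\mathbb F_2^\nu$, there is a set $P$ of $(1-O(\epsilon^{1/12}))N$ neurons with two properties. On $P$, the stored states coincide, one to one, with the $N$ Hadamard vectors. For every $a\in P$, after positive scaling,
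$$p_a(y)=\frac1N\sum_by_by_{a+b}+O(\epsilon^{1/12})\qquad\text{for all }y\in J_N. \tag{44}$$

*Proof:* Apply Theorem 4 with $\ell=1$, so that $\eta=A\epsilon^{1/12}<1$. By (42), $n=\nu$. Let $P$ be the set of distributed neurons that share their address with no other neuron. By (39), $|P|\ge(1-\eta)N$. Number these neurons by their addresses, and give the remaining numbers to the other neurons. The statement about the states is now (38).

Fix $a\in P$, and let $P_a=\{b\in P:a+b\in P\}$. This set has at least $(1-2\eta)N$ members. Let $V'$ be $\hat V_a$ with the entries outside $P_a\times P_a$ set to zero. By (27) and (41), $\|V_a-V'\|=O(\eta)$.

The only entry in row $b$ of $V'$ that can be nonzero is in column $a+b$. So (28) gives
$$\frac1N\sum_b|V'_{b,a+b}-1|=|V'\mathbf 1-\mathbf 1|_1=O(\eta).$$
With (26), this proves (44). ∎

## RANDOM LABELS

Random vectors have many distinct products, so Theorem 3 leaves room for few of them.

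**Theorem 7:** Fix $\epsilon\le\epsilon_0$. Let $C$ consist of at least $N^{4\sqrt\epsilon/\zeta_0}$ independent uniform bipolar vectors. With probability tending to 1 as $N\to\infty$, there is no quadratic network in which all of them are $f$-tolerant with $f\ge(1/4-\epsilon)N$.

*Proof:* Put $k=\lfloor\zeta_0/\kappa\rfloor\ge\zeta_0/(2\kappa)$. It suffices to consider the first $M=\lceil N^{2/k}\rceil$ vectors. Multiply them all by the first one. The other $M-1$ remain independent and uniform.

Consider the products of subsets of at most $k$ of these $M-1$ vectors. By Hoeffding's inequality, any two such products differ in more than $N/4$ places, except on an event of probability at most $M^{2k}e^{-N/8}$. This tends to zero. Outside that event the products have distinct restrictions to every set $G$ that omits at most $20\epsilon N$ neurons.

If a network existed, Theorem 3 would give $\binom{M-1}{k}\le2N$ for large $N$. But the left side is asymptotic to $N^2/k!$. ∎

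## SMALLER FAULT FRACTIONS

We now drop the conditions (9). If $N/k$ is a power of 2, then $k$ separate Hadamard memories of dimension $N/k$ give
$$M(N,f)\ge(N/k)^k\qquad\text{for }f<N/(4k). \tag{45}$$
In particular, Theorem 5 cannot be extended below $f=N/8$. The growth nevertheless stays polynomial.

**Theorem 8:** If $0<\rho\le1/4$, $N\ge2$ and $f\ge\rho N$, then
$$M(N,f)\le N^{O(\rho^{-6}\ln(1/\rho))}. \tag{46}$$

*Proof:* Put $\sigma=\rho/3$ and $\omega=1/(\sigma^2N)$. We may assume $\omega\le\sigma^2/40$, since otherwise the bound $M\le2^N$ suffices. Let $a$ be a neuron that is not constant on $C$, and normalize $p=p_a$.

Take $\pi,\pi'$ for the matrix $W$ from (A2). Let $t$ be the indicator vector of the neurons $b$ with
$$\pi_b\le1/(\sigma N),\qquad\pi'_b\le1/(\sigma N),\qquad |w_b|\le1/\sigma.$$
At most $3\sigma N$ neurons are excluded. For all real vectors $x$,
$$|W(tx,tx)|\le4\sigma^{-1}\langle x,x\rangle,\qquad|\langle w,tx\rangle|\le\sigma^{-1}\langle x,x\rangle^{1/2}. \tag{47}$$

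For $q\in C$, put $y^q=(1-\sigma)tq$. Every point $y^q+\sigma x$ with $x\in J_N$ lies in $J_N$. Its scalar product with $q$ is at least $1-5\sigma=1-2\rho+\sigma$. By Lemma 1, the function $g=q_ap+\omega$ is nonnegative at all these points.

Given $y\in J_N$, write
$$g\big(y^q+s(y-y^q)/2\big)=g_0+g_1s+g_2s^2.$$
Nonnegativity at $s=0$ and $s=\pm\sigma$ gives
$$g_0\ge0,\qquad g_2\ge-g_0/\sigma^2,\qquad g_1\ge-g_0/\sigma-g_2\sigma.$$
At $s=2$ we therefore obtain
$$g(y)\ge-4g(y^q)/\sigma^2. \tag{48}$$

The function $p$ attains one of the values $\pm1$. Suppose that it attains $-1$; the other case is symmetric. For $q_a=1$, (48) gives
$$p(y^q)\ge\sigma^2(1-\omega)/4-\omega\ge\sigma^2/5.$$
For $q_a=-1$ we have $p(y^q)\le\omega$. So in either case there is a constant $r'=\pm\sigma^2/10$ such that
$$q_a\big(p(y^q)-r'\big)\ge\sigma^2/20\qquad\text{for all }q\in C. \tag{49}$$

Let $\psi_q=(1,q/\sqrt N)/\sqrt2$, a Euclidean unit vector in $\mathbb R^{N+1}$. By (47), $p(y^q)-r'$ is a quadratic form in $\psi_q$ with operator norm $O(1/\sigma)$. After scaling we have a symmetric matrix $Z$, of operator norm at most 1, with
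$$q_a\,\psi_q^{\mathsf T}Z\psi_q\ge\gamma\qquad(q\in C). \tag{50}$$
Here $\gamma$ is a positive absolute constant times $\rho^3$.

Let $k=\lceil4\gamma^{-2}\ln(1/\rho)\rceil$ and $\Psi_q=\psi_q^{\otimes k}$. Work in the tensor basis formed from eigenvectors of $Z$. Let $U$ multiply each basis vector by the sign of the sum of its $k$ eigenvalues, with the sign of zero taken as $+$. The squared components of $\Psi_q$ form a product distribution. By (50) and Hoeffding's inequality, the Euclidean norm of $U\Psi_q-q_a\Psi_q$ is at most $2e^{-k\gamma^2/4}\le2\rho$.

Let $K$ be the Gram matrix of the $\Psi_q$. It does not depend on $a$. As in (35), $D_aK-KD_a$ is the difference of two products of matrices whose Frobenius norms are at most $\sqrt M$ and $2\rho\sqrt M$. Its trace norm is therefore at most $4\rho M$. For a constant neuron it is zero.

By (6), Lemma A1 applies to the set of all neurons, with $\beta=2\rho$. It gives $\operatorname{tr}K^{1/2}\ge M/2$. Hence $M\le4\operatorname{rank}K\le4(N+1)^k$. ∎

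## CONCLUSION

For large $N$ and fault fractions just below $1/4$, the design choices of [1] are forced. Let $N$ be a power of 2. No quadratic network holds more tolerant states than the Hadamard memory, by Theorem 5. A network that holds as many has nearly the same states and activations, by Theorem 6. It also needs nearly as many product terms, by Theorem 2.

The restriction to powers of 2 is likewise intrinsic. For large $\nu$, a network of $3\cdot2^\nu$ neurons that tolerates nearly a quarter of them failing holds only $2^\nu$ states. Random labels cannot reach this tolerance in comparable numbers, by Theorem 7. Any other multiplication table that reaches it with comparably many states must reproduce the Hadamard group on its distributed neurons, by Theorem 4.

The results also apply to codes. The expected output of a randomized algorithm that reads two positions of a bipolar word, adaptively or not, is a polynomial of degree at most two. If the algorithm corrects each position with probability above $1/2$, then (4) holds. Conversely, (8) is the expected output of such an algorithm. So, in the range of Theorem 5, $2^\nu$ is also the exact maximum size of a binary two-query locally correctable code, linear or not, with any positive advantage.

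The upper bounds concern worst-case errors corrected in one update. They do not restrict memories that only correct random errors or that use many updates. They also do not address the coupling to the front stage studied in [1]. The constant $\epsilon_1$ given by the proof is very small, and we have not optimized it. By (45), the capacity can be linear in $N$ only for $f/N\ge1/8$. We do not know whether it is at most linear for every fixed fraction above $1/8$.

## APPENDIX A

We state the two published inequalities used above, and prove the dimension count.

*Grothendieck's inequality* [18] holds over the reals with a constant below 2. We use it in two standard forms. If $\xi_b,\xi'_b$ lie in the unit ball of a real Hilbert space, then
$$\Big|\frac1N\sum_{b,b'}W_{bb'}\,(\xi_b,\xi'_{b'})\Big|\le2\|W\|. \tag{A1}$$
Also, there are probability vectors $\pi,\pi'$ such that, for all real vectors $x,z$,
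$$|W(x,z)|\le2\|W\|\Big(\sum_b\pi_bx_b^2\Big)^{1/2}\Big(\sum_b\pi'_bz_b^2\Big)^{1/2}. \tag{A2}$$

The *Powers–Størmer inequality* [19] states that positive semidefinite matrices satisfy
$$\|K^{1/2}-K'^{1/2}\|_F^2\le\|K-K'\|_{\rm tr}. \tag{A3}$$
Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

**Lemma A1:** Let $X\subseteq I_N$, and let $G$ be a nonempty set of neurons. Suppose that any two members of $X$ differ on at least $\beta|G|$ neurons of $G$, where $\beta>0$. Let $K$ be a positive semidefinite matrix indexed by $X$, with diagonal entries at most 1. Let $D_a$ be the diagonal matrix with entries $x_a$. If $\|D_aK-KD_a\|_{\rm tr}\le\theta|X|$ for every $a\in G$, then
$$\operatorname{tr}K-\frac{\theta|X|}{4\beta}\ \le\ \operatorname{tr}K^{1/2}\ \le\ \big(|X|\operatorname{rank}K\big)^{1/2}. \tag{A4}$$

*Proof:* Put $R=K^{1/2}$. The square root of $D_aKD_a$ is $D_aRD_a$. Also, $K-D_aKD_a$ has the same trace norm as $D_aK-KD_a$. By (A3),
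$$4\sum_{x_a\ne x'_a}R_{xx'}^2\le\theta|X|.$$
Averaging over $a\in G$ gives
$$\sum_{x\ne x'}R_{xx'}^2\le\theta|X|/(4\beta).$$
The sum of all $R_{xx'}^2$ is $\operatorname{tr}K$. Since $R_{xx}\ge0$ and $R_{xx}^2\le K_{xx}\le1$, we have $R_{xx}\ge R_{xx}^2$. This proves the left inequality. The right one is the Cauchy–Schwarz inequality for the nonzero eigenvalues of $R$. ∎
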